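# General Control Functions without Strong Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Control functions reduce causal estimation with an instrumental variable (IV) to regression. Puli and Ranganath (2020) showed that they identify effects, for any outcome process, when the IV is *strong*: it can move every unit to every treatment value. We show that the IV needs to be strong only in directions that smooth treatment noise does not reach. In the other directions, an arbitrarily small range is enough. Their theorem is the case with no noisy direction. We then identify effects from IVs of small range for monotone treatment processes and for treatments produced by an unknown injective map, without knowing the noise level. For additive processes, we find the exact threshold among regular noise laws: either every IV whose support has an accumulation point identifies the effect, or every gap in the support can destroy identification. With Gaussian noise and bounded confounding, an IV with $J$ values determines the effect to within $J^{-J/2}e^{O(J)}$, and a $\beta$-smooth effect can be estimated at rate $n^{-\beta/(4\beta+1)+o(1)}$. Both orders are optimal, and neither depends on the range of the IV.

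## 1 Introduction

Observational studies often face confounders that nobody has measured. An IV helps by supplying variation in the treatment that is unrelated to them. Real IVs supply little of it. A tax change moves prices by a few percent, and living near a college adds a little schooling.

A control function is a variable, built from the treatment and the IV, that removes confounding once it is conditioned on. Puli and Ranganath (2020) gave general conditions under which this identifies effects without restricting the outcome process. One condition is a strong IV. It fails whenever a bounded IV is added to an unbounded residual. The usual remedies are to restrict the outcome process or to settle for bounds.

We use a different resource. The model of Puli and Ranganath contains noise that moves the treatment and does not otherwise affect the outcome. Their strong IV condition holds this noise fixed and so gains nothing from it. However, the noise spreads each confounder value over many values of the control function. Units seen in a narrow window of the control function therefore carry information about the whole population.

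Our meta-identification result (Theorem 1) uses this information and contains the result of Puli and Ranganath as a special case. We show how to meet its conditions from observed data (Theorem 2) and determine how much noise is needed (Theorem 3). Identification by extrapolation need not give useful accuracy, so we also construct an estimator and prove matching upper and lower bounds (Theorems 4 and 5).

**Related Work.** Imbens and Newey (2009) identify effects for monotone treatment processes under a common support condition and give bounds when it fails. See Tan et al. (2026) for recent work on bounds. Point identification with small support is known under several restrictions on the outcome:

- polynomial or other known finite bases (Florens et al., 2008; Newey and Stouli, 2018);
- invertibility in the unobservable (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Gunsilius, 2026);
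- additive separability (for example, Sunada, 2026);
- restricted dependence between potential outcomes and treatment ranks (Chernozhukov et al., 2024).

Chen et al. (2026) leave the outcome free and require the treatment *density* to be additive in the IV and the confounder. Navjeevan et al. (2023) characterize identification for discrete treatments through the range of a linear operator.

The idea closest to ours is noise-induced randomization (Eckles et al., 2020). They use noise of known law in a regression discontinuity design to balance a latent confounder, and they note that Gaussian noise can give point identification. Analytic continuation has also replaced support conditions in discrete choice and selection models (Fox et al., 2012; Arellano and Bonhomme, 2017). Its stability is studied by Batenkov et al. (2018) and, for gaps in overlap, in *Extrapolation beyond overlap* (2027). The harmonic analysis we use is classical (Ingham, 1934; Koosis, 1988).

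### 1.1 Review of IVs and general control function theory

Let the IV $\varepsilon$, the hidden confounder $Z$, and the noises $\delta,\eta$ be mutually independent. The treatment and outcome are
$$T=\mathsf t(Z,\varepsilon,\delta),\qquad Y=\mathsf y(T,Z,\eta).$$
All spaces are standard Borel and all maps are measurable. Write
$$m(t,z)=\mathbb E\,\mathsf y(t,z,\eta),\qquad \tau(t)=\mathbb E\,m(t,Z)=\mathbb E[Y\mid \mathrm{do}(T=t)].$$
The effect is *identified* in a class of models if any two of them with the same law of $(Y,T,\varepsilon)$ have the same $\tau$ almost everywhere under the law of $T$. We take $|Y|\le1$. This loses nothing for identification, because indicators of $Y$ give the whole interventional law, and hence its mean when that exists.

A control function $\hat Z$ is sampled conditionally on $(T,\varepsilon)$, and $q$ denotes the resulting joint law. Puli and Ranganath assume:

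- **(A1) Reconstruction.** $T$ is a function of $(\hat Z,\varepsilon)$.
- **(A2) Joint independence.** $\varepsilon\perp(Z,\hat Z,\delta)$.
- **(A3) Strong IV.** On each compact subset of the support of $T$, the density of $T$ given $(Z,\delta)$ is bounded below by a positive constant.

They conclude that $\hat Z$ gives ignorability, $\mathsf y(t,Z,\eta)\perp T\mid\hat Z$, and positivity, which we write as $q_T\otimes q_{\hat Z}\ll q_{T,\hat Z}$. Consequently,
$$\tau(t)=\int \mathbb E[Y\mid T=t,\hat Z=\hat z]\,q(d\hat z).\tag{1}$$
Without positivity, the data do not determine the integrand on the whole range of integration.

## 2 Causal Identification without Strong IVs

Split the control function as $\hat Z=(A,V)$. The part $A$ is arbitrary. The noisy part $V$ takes values in a connected open set $U\subseteq\mathbb R^d$. We allow $d=0$, in which case $U$ is one point of unit mass.

Fix numbers $1\le L_0\le L_1\le\cdots$ with $\sum_j1/L_j=\infty$. Let $\mathcal Q$ be the vector space of smooth functions $u$ on $U$ such that, for each compact $K\subset U$, there are $C,B$ with
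$$\sup_K|\partial^\alpha u|\le C\,(BL_{|\alpha|})^{|\alpha|}\quad\text{for all multi-indices }\alpha.\tag{2}$$
This is a quasi-analytic class. The choice $L_j=j+1$ gives the real-analytic functions.

Call a subset of $U$ *non-degenerate* if it is nonempty ($d=0$), has an accumulation point in $U$ ($d=1$), or has positive Lebesgue measure ($d\ge2$).

**Theorem 1 (Meta-identification without a strong IV).** *Let $\hat Z=(A,V)$ satisfy (A1) and (A2). Assume the following.*

1. ***(B1) Noise.*** *Given $(Z,A)=(z,a)$, $V$ has a smooth density $k(\cdot\mid z,a)$ that satisfies (2) with $B=B_K$ and $C=C_K(z,a)$, where $\mathbb E\,C_K(Z,A)<\infty$.*
2. ***(B2) Local IV.*** *Positivity holds for $A$ alone, $q_T\otimes q_A\ll q_{T,A}$, and the support of $V$ given $(T,A)$ is almost surely non-degenerate.*

*Then $\hat Z$ satisfies ignorability, and there is a function $H$ with $H(t,a,\cdot)\in\mathcal Q$ and*
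$$H(T,A,V)=q(V\mid A)\,\mathbb E[Y\mid T,A,V]\quad\text{almost surely}.\tag{3}$$
*This function is unique up to a null set of $(t,a)$. For almost every $t$,*
$$\tau(t)=\int\!\!\int_U H(t,a,v)\,dv\,q(da).\tag{4}$$
*In particular, the law of $(\hat Z,T,Y)$ determines the causal effect.*

The proof is in Appendix A.1. When $d=0$, (B1) is vacuous, (A3) implies (B2), and (4) becomes (1). This is the theorem of Puli and Ranganath. When $A$ is constant, no positivity is required at all.

Condition (B2) concerns only observed variables. Condition (B1) does not involve the outcome process, and $k$ need not be known. For example, with $A$ constant it holds if $V\mid Z\sim\mathcal N(h(Z),\Sigma(Z))$, for any $h$ and any $\Sigma$ whose eigenvalues are bounded away from zero.

**Why does noise help?** Take $A$ constant. Bayes' rule gives $H(t,v)=\mathbb E[m(t,Z)\,k(v\mid Z)]$. The outcome process enters only through the coefficients of a mixture of noise densities. However irregular $m$ is, $H(t,\cdot)$ is as regular as the noise. The IV reveals $H(t,\cdot)$ on a small set, and a function in $\mathcal Q$ is determined by its values there.

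### 2.1 Guaranteeing the conditions for identification

Conditions (A2) and (B1) involve the hidden confounder. We now give treatment processes for which a control function built from observed data satisfies both. Let
$$W=h(Z)+\delta\in\mathbb R^d,$$
where $d$ is given, and $h$ and the law of $Z$ are unknown and unrestricted. We take $A$ constant.

**Theorem 2 (Identification with IVs of small range).** *The effect is identified in each of the following classes, with no restriction on the outcome process.*

*(a) **Monotone processes.** For $j\le d$, $T_j=g_j(\varepsilon,W_1,\dots,W_j)$, where $g_j$ is unknown and strictly increasing in $W_j$. The coordinates of $\delta$ are independent, with unknown positive continuous densities whose characteristic functions decay exponentially. The control function is $V_j=F(T_j\mid T_{<j},\varepsilon)$, where $F$ is the conditional distribution function, and the support of $V$ given $T$ is almost surely non-degenerate in $(0,1)^d$.*

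*(b) **Unknown injective maps.** $T=f(g(\varepsilon)+W)$, where $f$ is an unknown Borel injection of $\mathbb R^d$ into the treatment space and $g$ is unknown. The noise is Gaussian with unknown nonsingular covariance, and the support of $g(\varepsilon)$ contains a ball. Here the law of $(T,\varepsilon)$ determines $W$, as a function of $(T,\varepsilon)$, up to an affine map.*

See Appendix A.2. Part (a) allows Gaussian, logistic, Cauchy and Student noise, without knowing which is present. For $d=1$, its support condition holds if $\varepsilon$ has connected support, the conditional density of $T$ is positive, and $e\mapsto F(t\mid e)$ is continuous and non-constant for almost every $t$. Part (b) needs no ordering or smoothness, so the treatment may be an image, for instance.

We next ask how much noise is needed. Consider the scalar additive process
$$T=g(\varepsilon)+h(Z)+\delta,\qquad \omega(\xi)=-\log|\mathbb E e^{i\xi\delta}|.\tag{5}$$
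Call the noise *regular* if $x\mapsto\omega(e^x)$ is finite and convex. Gaussian, stable, logistic, Laplace and gamma noises are regular, and so is $\delta=0$.

**Theorem 3 (The noise threshold).** *Fix a regular noise law. Let $\Lambda=\int_1^\infty\omega(\xi)\,\xi^{-2}d\xi$, and let $S$ be the support of $g(\varepsilon)$.*

*(a) If $\Lambda=\infty$, the effect is identified whenever $S$ has an accumulation point.*

*(b) Suppose $\Lambda<\infty$ and $\mathbb E\delta^2<\infty$. For every $g(\varepsilon)$ with $S\ne\mathbb R$, there are two models with the same treatment process, the same law of $Z$ and the same law of $(Y,T,\varepsilon)$, whose effects differ at every $t$.*

See Appendix A.3. Among regular noise laws with finite variance there is no middle case. Either one convergent sequence of IV values suffices, or the whole line minus a short interval does not. In particular, (B1) cannot be removed from Theorem 1.

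### 2.2 Comparison of identification without strong IVs to existing work

Puli and Ranganath (2020) and Imbens and Newey (2009) need the control function to range over its entire support at each treatment value. Theorem 2 needs an arbitrarily small part of that range. The small-support results listed in the introduction restrict the outcome, whereas $m(t,z)$ here is any bounded measurable function and $Z$ has any dimension. Chen et al. (2026) also leave the outcome free, but they note that a linear treatment process can violate their condition.

Theorem 2(b) also enlarges the class of processes for which joint independence can be guaranteed. Puli and Ranganath treat known invertible forms and scalar monotone ones. Related results for unknown maps use a linear $g$ (Saengkyongam et al., 2024), exponential-family latents (Khemakhem et al., 2020), or a separate IV for each equation (Berry and Haile, 2018).

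## 3 The Extrapolated Control Function Method

Fix $R\ge1$. Let $\mathcal G_R$ be the class of models (5) with
$$\delta\sim\mathcal N(0,\sigma^2),\quad 1/R\le\sigma\le R,\quad |g|\le R,\quad|h|\le R,\quad\mathbb Eh(Z)=0.$$
Thus $g(\varepsilon)=\mathbb E[T\mid\varepsilon]$. Let $\varphi_\sigma$ be the density of $\delta$. At observed values $s$ of $g(\varepsilon)$, the data reveal
$$\Gamma(t,s):=\mathbb E\big[m(t,Z)\,\varphi_\sigma(t-h(Z)-s)\big]=q(t\mid s)\,\mathbb E[Y\mid T=t,g(\varepsilon)=s].\tag{6}$$
Formula (4) reads $\tau(t)=\int_{\mathbb R}\Gamma(t,s)\,ds$. We approximate this integral by a quadrature rule with nodes in the observed range. For distinct nodes $s_1,\dots,s_J$ and a working noise level $\theta$, set
$$w_j=e^{s_j^2/2\theta^2}\int_{\mathbb R}\prod_{i\ne j}\frac{s-s_i}{s_j-s_i}\;e^{-s^2/2\theta^2}\,ds.\tag{7}$$

For estimation, fix $|t_0|\le R$, $\beta>0$, an interval $I\subseteq[-R,R]$ of any positive length, and $0<\rho\le1/|I|$. Let $\mathcal P\subset\mathcal G_R$ contain the models in which $g(\varepsilon)$ has density at least $\rho$ on $I$ and $\tau$ has $\beta$-Hölder norm at most $R$. Given $n$ independent observations, put
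$$\Delta=n^{-\beta/(4\beta+1)},\qquad b=\Delta^{1/\beta},$$
and let $J$ be the least positive even integer with $J^{J/2}\ge1/\Delta$. Let $\hat g$ be a first-stage estimate from separate data, treated as fixed.

**Noise level.** We use Hermite moments, in the spirit of Lindsay (1989) and Wu and Yang (2020). Let $P(v;\theta)=\mathbb E(v+i\theta N)^J$ with $N\sim\mathcal N(0,1)$. Let $\hat\mu(\theta)$ be the average of $P(T_i-\hat g(\varepsilon_i);\theta)$ over the first half of the sample. Define $\hat\sigma$ as the least $\theta\in[1/R,R]$ with $\hat\mu(\theta)\le R^J+1$, or as $R$ if there is none.

**Outcome stage.** Cut $I$ into $2J$ equal cells and keep every other cell. Assign the remaining observations to cells by $\hat g(\varepsilon_i)$. Taking them in index order, form $M=\lfloor n\rho|I|/(32J)\rfloor$ disjoint groups, each with one observation from each kept cell. Output zero if this is impossible.

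In each group, compute (7) with nodes $\hat g(\varepsilon_j)$ and $\theta=\hat\sigma$, and form
$$\sum_{j=1}^J w_j\,\frac1b\,\kappa\!\Big(\frac{T_j-t_0}{b}\Big)Y_j.\tag{8}$$
Here $\kappa$ is a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. The estimate $\hat\tau$ is the average of (8) over the groups, clipped to $[-1,1]$.

### 3.1 Error bounds for the estimated effects

An IV with finitely many values does not identify the effect in $\mathcal G_R$. The remaining ambiguity, however, falls faster than exponentially in the number of values.

**Theorem 4 (Finite IVs).** *There is $C=C(R)$ such that the following holds whenever $g(\varepsilon)$ takes exactly $J$ values in $[-R,R]$. Any two models in $\mathcal G_R$ with the same observed law satisfy*
$$|\tau(t)-\tau'(t)|\le C^JJ^{-J/2}\quad\text{for almost every }|t|\le R.$$
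*For every such $g(\varepsilon)$, some pair of models with the same observed law has $|\tau(t)-\tau'(t)|\ge C^{-J}J^{-J/2}$ for all $|t|\le R$.*

**Theorem 5 (Minimax rate).** *There is $C$, depending only on $R,\beta,\rho,|I|$ and $\kappa$, such that the following holds for all large $n$. For every model in $\mathcal P$ and every $\hat g$ with $\|\hat g-g\|_\infty\le\Delta^2$,*
$$\mathbb E|\hat\tau-\tau(t_0)|\le n^{-\beta/(4\beta+1)}\,e^{C\log n/\log\log n}.$$
*Conversely, even if the treatment process and the laws of $Z$, $\varepsilon$ and $\delta$ are known,*
$$\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau(t_0)|\ge n^{-\beta/(4\beta+1)}\,e^{-C\log n/\log\log n}.$$

See Appendix A.4 for both proofs. The first-stage accuracy $\Delta^2$ is less demanding than the parametric rate $n^{-1/2}$.

Up to factors $C^J$, the quadrature has bias $J^{-J/2}$ and amplifies sampling error by $J^{J/2}$. Balancing the two replaces the usual stochastic error $(nb)^{-1/2}$ by its square root. The exponent $\beta/(2\beta+1)$ of a randomized experiment therefore becomes $\beta/(4\beta+1)$, however short $I$ is.

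## 4 Examples

**A bounded IV.** One simulation design in Puli and Ranganath (2020) has $\varepsilon$ uniform on $[-3,3]$ and $T=\varepsilon+Z+\delta$, with Gaussian $Z$ and $\delta$. Suppose $\varepsilon$ is observed directly. Given $T=t$, the residual lies in $[t-3,t+3]$, so (A3) and positivity both fail. Theorem 2(b) identifies the effect for every outcome process. It still does so if $[-3,3]$ is replaced by $[-0.01,0.01]$.

**Sums of small shocks.** Let $\delta=\sum_jb_j\ell_j$, where the $\ell_j$ are independent standard Laplace variables, $b_j>0$ and $\sum b_j^2<\infty$. Then $\omega(\xi)=\sum_j\log(1+b_j^2\xi^2)$, so the noise is regular and $\int_0^\infty\omega(\xi)\xi^{-2}d\xi=\pi\sum_jb_j$. By Theorem 3, IVs of small range suffice exactly when $\sum_jb_j=\infty$. They suffice for $b_j=1/j$, which gives logistic noise, and fail for $b_j=j^{-1.01}$. Both noise densities are infinitely differentiable.

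## 5 Discussion and Future

Treatment noise can stand in for the range of an IV. This gives a meta-identification theorem that contains the strong IV result, a threshold on the noise, and an estimator with the optimal polynomial exponent.

**Tradeoffs with assumptions.** Part of the treatment residual must be smooth noise that affects the outcome only through the treatment. This is an exclusion restriction and needs support from domain knowledge. Theorem 1 still requires (A1) and (A2). Our rates cover scalar additive processes with Gaussian noise and bounded confounding, and their constants grow as $I$ shrinks. We do not obtain rates for the larger classes in Theorem 2.

## Broader Impact

These results allow population effects to be learned from modest interventions. The estimates extrapolate, so a wrong noise assumption can cause large errors for the groups that the IV moves least. Bounds that do not use the noise should be reported alongside them.

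## A Theoretical Details and Proofs

**Notation.** The positive constants $c,C$ may change from line to line. They never depend on $J$ or $n$. In A.3, a hat denotes the Fourier transform $\int e^{i\xi x}(\cdot)\,dx$.

### A.1 Proof of Theorem 1

We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) in the following form. Let $L_j$ be positive and nondecreasing with $\sum1/L_j=\infty$. If a smooth function on an interval satisfies $|u^{(j)}|\le C^{j+1}L_j^j$ for all $j$, and it vanishes with all its derivatives at one point, then it is identically zero.

**Lemma 1.** *If $u\in\mathcal Q$ vanishes on a non-degenerate set, then $u=0$.*

*Proof.* The case $d=0$ is immediate. Call a point *flat* if $u$ and all its derivatives vanish there.

For $d=1$, an accumulation point of zeros is flat, since a nonzero Taylor coefficient would make it an isolated zero. For $d\ge2$, take a Lebesgue density point of the zero set. If it were not flat, the lowest nonzero Taylor term would make $u$ nonzero on a truncated open cone with vertex at that point. This contradicts density one.

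So a flat point exists. On a closed ball in $U$ around any flat point, the $j$th derivative of $u$ in a unit direction is at most $C(\sqrt d\,BL_j)^j$. Applying Denjoy–Carleman along each radius shows that $u$ vanishes on the ball. The flat points thus form a nonempty set that is open and closed in the connected set $U$. ∎

**Ignorability.** This step follows Puli and Ranganath. By (A2), $Z\perp\varepsilon\mid\hat Z$. By (A1), it follows that $Z\perp T\mid\hat Z$. Since $\eta$ is independent of $(Z,T,\hat Z)$, ignorability holds and
$$\mathbb E[Y\mid T,\hat Z]=\int m(T,z)\,q(dz\mid\hat Z).\tag{9}$$

**Existence.** Define
$$H(t,a,v)=\int m(t,z)\,k(v\mid z,a)\,q(dz\mid a).$$
Bayes' rule gives $q(dz\mid a,v)=k(v\mid z,a)\,q(dz\mid a)/q(v\mid a)$. Together with (9), this proves (3).

Exhaust $U$ by countably many compact sets. For almost every $a$, the integral $\int C_K(z,a)\,q(dz\mid a)$ is finite for all of them. Since $|m|\le1$, (B1) lets us differentiate under the integral, and $H(t,a,\cdot)$ satisfies (2) for every $t$. Set $H=0$ for the remaining $a$.

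Each $k(\cdot\mid z,a)$ integrates to one, so Fubini's theorem gives (4) for this $H$ and every $t$.

**Uniqueness.** Let $H'$ be another measurable solution of (3) with $H'(t,a,\cdot)\in\mathcal Q$. For $q_{T,A}$-almost every $(t,a)$, the difference $(H-H')(t,a,\cdot)$ vanishes $q(dv\mid t,a)$-almost everywhere. By continuity it vanishes on the support of that law. By (B2) and Lemma 1, it vanishes on $U$.

Positivity for $A$ makes the exceptional set of $(t,a)$ null under $q_T\otimes q_A$ as well. By Fubini's theorem, $H'$ also satisfies (4) for $q_T$-almost every $t$. Equation (3) involves only the law of $(\hat Z,T,Y)$, so this law determines $\tau$. ∎

**The case $d=0$.** By (A2), $T\perp\hat Z\mid(Z,\delta)$. The density of $T$ given $\hat Z$ is therefore a mixture of its densities given $(Z,\delta)$, and it inherits their lower bounds. Hence (A3) implies (B2) with $A=\hat Z$.

### A.2 Proof of Theorem 2

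**Monotone processes.** Let $k_j$ and $F_j$ be the density and distribution function of $\delta_j$. By Fourier inversion, $k_j$ extends to a bounded holomorphic function on a strip around the real axis. Integrating vertically shows that $F_j$ does too. The conditional distribution function of $W_j$ given $W_{<j}$ is
$$\Psi_j(x)=\frac{\mathbb E\big[F_j(x_j-h_j(Z))\prod_{i<j}k_i(x_i-h_i(Z))\big]}{\mathbb E\prod_{i<j}k_i(x_i-h_i(Z))}.$$
It is real-analytic, has positive derivative in $x_j$, and runs from $0$ to $1$. So $\Psi$ is an analytic diffeomorphism from $\mathbb R^d$ onto $(0,1)^d$. Its Jacobian determinant is the density $p$ of $W$.

Given $\varepsilon$, the vectors $T_{<j}$ and $W_{<j}$ determine each other. Strict monotonicity and $W\perp\varepsilon$ then give $V=\Psi(W)$ almost surely. This proves (A1) and (A2).

The density of $V$ given $Z=z$ is
$$\frac{\prod_jk_j(x_j-h_j(z))}{p(x)},\qquad x=\Psi^{-1}(v).$$
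Around any $v\in(0,1)^d$, choose a complex polydisc on which $\Psi^{-1}$ is holomorphic, takes values in the strips, and keeps $|p|$ bounded away from zero. On this polydisc the density is bounded uniformly in $z$. Cauchy's estimates and a finite cover of $K$ give (B1) with $L_j=j+1$. The variable $V$ is defined from the observed law and (B2) is assumed, so Theorem 1 gives identification.

**Unknown injective maps.** Take two models with the same observed law, and mark the second with primes. Let $p$ be the density of $W$, and let $P_s$ be the law of $f(s+W)$. Then $P_{g(e)}=P'_{g'(e)}$ for all $e$ in a set $E$ of probability one. Invertible affine changes of the latent coordinates can be absorbed into $f$, and we use them freely.

*Step 1: distances between IV values.* Put $D(x)=\|\sqrt{p(\cdot-x)}-\sqrt p\|_2$. This function is continuous, is positive for $x\ne0$, and tends to $\sqrt2$ at infinity. Hence $D(x)\to0$ if and only if $x\to0$.

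Take $\delta\sim\mathcal N(0,\Sigma)$, absorbing its mean into $h$. Since $(\nabla p/p)(W)=-\mathbb E[\Sigma^{-1}\delta\mid W]$, we have $\nabla\sqrt p\in L^2$. Therefore
$$D(x)=\|x\cdot\nabla\sqrt p\|_2+o(|x|).$$
The leading term is a Euclidean norm, because a density cannot be constant along a direction. After linear changes of coordinates, both $D(x)$ and $D'(x)$ equal $|x|(1+o(1))$.

Borel injections preserve Hellinger distance, so
$$D(g(e_1)-g(e_2))=D'(g'(e_1)-g'(e_2))\qquad(e_1,e_2\in E).$$
Thus $\psi:g(e)\mapsto g'(e)$ is well defined and uniformly continuous. It extends to the closure of $g(E)$, which contains an open ball $O$. By continuity, $P_s=P'_{\psi(s)}$ and $D(s_1-s_2)=D'(\psi(s_1)-\psi(s_2))$ on $O$.

*Step 2: $\psi$ is locally affine.* The map $\psi$ is injective on $O$. The ratio $|\psi(s_1)-\psi(s_2)|/|s_1-s_2|$ tends to one uniformly as either distance tends to zero. By invariance of domain, $\psi(O)$ is open. Subdividing segments shows that $\psi$ is 1-Lipschitz on $O$ and that $\psi^{-1}$ is 1-Lipschitz on every ball in $\psi(O)$.

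So $\psi$ is an isometry on a smaller ball, and hence affine there. Changing coordinates in the second model, we obtain $P_s=P'_s$ on that ball.

*Step 3: continuation.* For each Borel set $G$, the function $s\mapsto P_s(G)$ is the convolution of a bounded function with a Gaussian density, so it is real-analytic. Hence $P_s=P'_s$ for all $s\in\mathbb R^d$. Since $s\mapsto P'_s$ is injective, $g=g'$ on $E$.

Integrating $P_s=P'_s$ over $s$ shows that $f$ and $f'$ push Lebesgue measure to the same $\sigma$-finite measure $\lambda$. Comparing densities with respect to $\lambda$ gives
$$p(f^{-1}(t)-s)=p'(f'^{-1}(t)-s)$$
for $\lambda$-almost every $t$, first for all rational $s$ and then for all $s$ by continuity. So $p'$ is the translate of $p$ by $f'^{-1}(t)-f^{-1}(t)$. A density has no nonzero period, so this difference is almost everywhere constant. This proves that $W$ is determined up to an affine map.

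*Step 4: the effect.* In both models, $V=f^{-1}(T)-g(\varepsilon)$ is now a function of the confounder plus Gaussian noise. It satisfies (A1), (A2) and, by Cauchy's estimates, (B1) with $L_j=j+1$. Since $p>0$, conditioning on $T$ does not change the support of $g(\varepsilon)$. The support of $V$ given $T$ therefore contains a ball, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

The function $\Omega(x)=\omega(e^x)$ is convex and nonnegative, and it tends to zero as $x\to-\infty$. Hence $\omega$ is nondecreasing on $[0,\infty)$. It is also even.

**Part (a).** Let $\gamma(\xi)$ be the right derivative of $\Omega$ at $\log\xi$. It is nonnegative and nondecreasing, and $\omega(\xi)=\omega(1)+\int_1^\xi\gamma(x)\,dx/x$. By Tonelli's theorem,
$$\int_1^\infty\gamma(x)\,x^{-2}\,dx=\Lambda-\omega(1)=\infty.$$
So the numbers $r_j=\inf\{\xi\ge1:\gamma(\xi)\ge j\}$ are finite and nondecreasing, and
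$$\sum_{j\ge1}\frac1{r_j}=\int_1^\infty\lfloor\gamma(x)\rfloor\,x^{-2}\,dx=\infty.$$

For $\xi\ge r_j$ we have $\omega(\xi)\ge j\log(\xi/r_j)$. Hence $|\xi|^je^{-\omega(\xi)}\le r_j^j$ for all $\xi$. The case $j=4$ shows that $e^{-\omega/2}$ is integrable. The case $2j$ gives
$$|\xi|^je^{-\omega(\xi)}\le r_{2j}^{\,j}\,e^{-\omega(\xi)/2}.$$
By Fourier inversion, $\delta$ has a smooth density $k$ with $\|k^{(j)}\|_\infty\le CL_j^j$, where $L_j=r_{2j}$. Monotonicity gives $\sum1/L_j=\infty$.

Let $V=T-\operatorname{med}(T\mid\varepsilon)$, using the lower median. Then $V=W-\operatorname{med}(W)$, so (A1), (A2) and (B1) hold with $U=\mathbb R$.

The density $p$ of $W$ belongs to $\mathcal Q$, so its zeros have no accumulation point by Lemma 1. Given $T=t$, the law of $g(\varepsilon)$ is its marginal law reweighted by $p(t-s)$. Its support contains $S\setminus\{s:p(t-s)=0\}$, which still has an accumulation point. This proves (B2), and Theorem 1 applies.

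**Part (b).** Choose an open interval $I_0$ disjoint from $S$. We first build a function supported in $-I_0$ that can be deconvolved, following Ingham (1934).

For each $j\ge j_0$, take $n_j=\lceil3\omega(2^{j+1})\rceil$ independent uniform variables on $[-e2^{-j},e2^{-j}]$. Let $\chi_0$ be the law of the sum of all these variables. Since $\omega$ is monotone and $\Lambda<\infty$, we have $\sum n_j2^{-j}<\infty$. So the support of $\chi_0$ is as short as we like when $j_0$ is large.

If $2^j\le|\xi|<2^{j+1}$, each uniform variable at level $j$ has characteristic function of modulus at most $1/e$. Therefore $|\hat\chi_0|\le Ce^{-3\omega}$ everywhere. Let
$$\chi=\chi_0*\chi_0*\chi_0*\chi_1,$$
where $\chi_1$ is a smooth compactly supported probability density chosen so that $\chi$ is supported in $-I_0$.

Let $\phi(\xi)=\mathbb Ee^{i\xi\delta}$. Since $\mathbb E\delta^2<\infty$, the derivatives of $1/\phi$ of orders $0,1,2$ are bounded by $Ce^{3\omega}$. Those of $\hat\chi_0^{\,3}$ are bounded by $C|\hat\chi_0|$, and $\hat\chi_1$ is a Schwartz function. So $\hat\chi/\phi$ and its first two derivatives are integrable. Its inverse Fourier transform $\nu$ is real and continuous, and
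$$|\nu(x)|\le\frac{C_0}{1+x^2},\qquad\int\nu=1,\qquad\mathbb E\,\nu(x-\delta)=\chi(x).$$

Let $h(Z)=Z$ have the standard Cauchy density $p_Z$. Let $Y=\pm1$ with conditional mean $m(T,Z)$. In the first model $m=0$. In the second,
$$m(t,z)=a(t)\,\frac{\nu(z-t)}{p_Z(z)},\qquad a(t)=\frac1{2\pi C_0(1+t^2)}.$$
The inequality $1+z^2\le2(1+t^2)(1+(z-t)^2)$ gives $|m|\le1$. For $s\in S$,
$$q(t\mid s)\,\mathbb E[Y\mid T=t,g(\varepsilon)=s]=\mathbb E\big[m(t,t-s-\delta)\,p_Z(t-s-\delta)\big]=a(t)\,\chi(-s)=0.$$
So in both models $Y$ is a fair sign independent of $(T,\varepsilon)$. The two effects are $0$ and $a(t)>0$. ∎

### A.4 Estimation error bounds

**Lemma 2 (Quadrature).** *Let $s_1,\dots,s_J\in[-R,R]$ be distinct. Let $\theta,\sigma\in[1/R,R]$ satisfy $|\theta^2-\sigma^2|\le\min\{20R^2/J,\,1/(4R^6)\}$. Then the weights (7) satisfy*
$$\sup_{|x|\le3R}\Big|\sum_jw_j\varphi_\sigma(x-s_j)-1\Big|\le C^JJ^{-J/2},$$
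*with $C=C(R)$. If the nodes are at least $c_0/J$ apart, then $\sum_j|w_j|\le C^JJ^{J/2}$, with $C=C(R,c_0)$.*

*Proof.* Put
$$u(s)=\varphi_\sigma(x-s)\,e^{s^2/2\theta^2}=\varphi_\sigma(x)\exp(xs/\sigma^2+as^2),$$
where $a=(\theta^{-2}-\sigma^{-2})/2$ satisfies $|a|\le\min\{10R^6/J,\,1/(8R^2)\}$. Let $u_J$ be the Lagrange interpolant of $u$ at the nodes. The quantity to be bounded equals
$$\int(u_J-u)(s)\,e^{-s^2/2\theta^2}\,ds.$$
The remainder formula gives $|u(s)-u_J(s)|\le(|s|+R)^J|u^{(J)}(s^*)|/J!$ for some $s^*$ with $|s^*|\le|s|+R$. Cauchy's estimate on the circle of radius $J$ around $s^*$ gives
$$\frac{|u^{(J)}(s^*)|}{J!}\le \frac{R}{J^{J}}\,e^{3R^3(|s|+R+J)+2|a|s^2+2|a|(R+J)^2}\le \frac{C^J}{J^{J}}\,e^{3R^3|s|+s^2/4R^2}.$$
Since $\theta\le R$, the first claim follows from the Gaussian moment bound
$$\int(|s|+R)^Je^{3R^3|s|-s^2/4R^2}\,ds\le C^JJ^{J/2}.$$

For the second claim, order the nodes. Then
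$$\prod_{i\ne j}|s_j-s_i|\ge(c_0/J)^{J-1}(j-1)!\,(J-j)!\ge\Big(\frac{c_0}{2J}\Big)^{J-1}(J-1)!\ge c^J.$$
The numerator in (7) is at most $(|s|+R)^{J-1}$ in absolute value, and the same moment bound applies. ∎

**Lemma 3 (A nearly invisible outcome process).** *Let $\sigma=1$, and let $h(Z)=Z$ be uniform on $[-1,1]$. For even $J\ge J_0(R)$ and any $s_1,\dots,s_J\in[-R,R]$, there is a function $m_*$ such that, for $|t|\le2R$,*
$$\mathbb E\,m_*(t,Z)=1,\qquad|m_*|\le C^JJ^{J/2}.$$
*The function $\Gamma_*(t,s)=\mathbb E[m_*(t,Z)\varphi_1(t-Z-s)]$ vanishes at every $s_j$ and satisfies $|\Gamma_*(t,s)|\le C^JJ^{-J/2}$ for $|s|\le R$.*

*Proof.* Let $\chi$ be the density of a sum of $J+2$ independent uniform variables on $[-\frac1{J+2},\frac1{J+2}]$. It is $J$ times continuously differentiable and supported in $[-1,1]$. Each differentiation turns one convolution factor into a difference quotient, so $\|\chi^{(l)}\|_\infty\le(J+2)^{l+1}$ for $l\le J$.

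With $\Pi(s)=\prod_j(s-s_j)$, set
$$m_0(t,z)=e^{(t-z)^2/2}\,[\Pi(\partial_z)\chi](z).$$
Then $|m_0|\le C(J+2)(J+2+R)^J\le C^JJ^J$. Integration by parts gives
$$\Gamma_0(t,s):=\mathbb E[m_0(t,Z)\varphi_1(t-Z-s)]=\tfrac12\,\Pi(s)\,\varphi_1(s)\int\chi(z)\,e^{s(t-z)}\,dz.$$
The last integral lies between $e^{-3R|s|}$ and $e^{3R|s|}$. This has three consequences:

- $|\Gamma_0|\le C^J$ for $|s|\le R$.
- $\Gamma_0\ge0$ for $|s|>R$, because $J$ is even.
- If $\sqrt J\ge2R$, then on $[\sqrt J,\sqrt J+1]$ we have $\Pi(s)\ge(\sqrt J/2)^J$, and so $\Gamma_0\ge c^JJ^{J/2}$.

For large $J$, it follows that $\mathbb E\,m_0(t,Z)=\int\Gamma_0(t,s)\,ds\ge c^JJ^{J/2}$. Take $m_*(t,z)=m_0(t,z)/\mathbb E\,m_0(t,Z)$. ∎

#### A.4.1 Proof of Theorem 4

Two models with the same observed law share $g(\varepsilon)=\mathbb E[T\mid\varepsilon]$. They share $\sigma^2=\lim_{\lambda\to\infty}2\lambda^{-2}\log\mathbb Ee^{\lambda T}$, since $g$ and $h$ are bounded. By (6), they share $\Gamma(t,s_j)$ for almost every $t$. Lemma 2 with $\theta=\sigma$ puts both effects within $C^JJ^{-J/2}$ of $\sum_jw_j\Gamma(t,s_j)$.

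For the lower bound, add at most $J_0+1$ nodes so that Lemma 3 applies. This changes only the constant $C$. Let $Y=\pm1$ have conditional mean zero in one model and $a\,m_*(t,z)\mathbf 1\{|t|\le2R\}$ in the other. Here $a=C^{-J}J^{-J/2}$, with $C$ large enough that this mean lies in $[-1,1]$. The observed laws agree because $\Gamma_*$ vanishes at the nodes. The effects differ by $a$. ∎

#### A.4.2 Proof of Theorem 5

For large $n$, the choices of $J$ and $b$ give
$$\Delta^{-1}\le J^{J/2}\le eJ\Delta^{-1},\qquad J\le\frac{C\log n}{\log\log n},\qquad(nb)^{-1/2}=\Delta^2.\tag{10}$$
It suffices to prove the upper bound $C^J\Delta$ and the lower bound $C^{-J}\Delta$.

**Noise level.** Let $\mu(\theta)=\mathbb EP(W;\theta)$. For independent standard normals $N,N'$, we have $\mathbb E(N'+iN)^l=0$ for all $l\ge1$. Hence
$$\mu(\theta)=\mathbb E\big(h(Z)+\sqrt{\sigma^2-\theta^2}\,N\big)^J\qquad(\theta\le\sigma).$$

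For $\theta\le R$, the coefficient of $v^l$ in $P$ is at most $C^JJ^{(J-l)/2}$ in absolute value. Each estimated residual is within $\Delta^2$ of $W_i$, and $\mathbb E(|W|+1)^{2l}\le C^JJ^l$ for $l\le J$. So the $l$th empirical moment of the residuals differs from $\mathbb EW^l$ by at most $C^JJ^{l/2}(n^{-1/2}+\Delta^2)$ in mean absolute value. Summing over $l$ and using (10),
$$\mathbb E\sup_{\theta\in[1/R,R]}|\hat\mu(\theta)-\mu(\theta)|\le C^JJ^{J/2}\Delta^2\le C^J\Delta.$$

By Markov's inequality, the supremum is at most one outside an event of probability at most $C^J\Delta$. Suppose it is at most one. Since $\mu(\sigma)\le R^J$, we get $\hat\sigma\le\sigma$ and $\mu(\hat\sigma)\le R^J+2$. Jensen's inequality and $\mathbb Eh(Z)=0$ give
$$\mu(\hat\sigma)\ge(\sigma^2-\hat\sigma^2)^{J/2}(J-1)!!\ge\Big(\frac{(\sigma^2-\hat\sigma^2)J}{2e}\Big)^{J/2}.$$
Thus $0\le\sigma^2-\hat\sigma^2\le6eR^2/J$, and Lemma 2 applies with $\theta=\hat\sigma$ for large $n$.

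**Upper bound.** Each kept cell contains $\hat g(\varepsilon)$ with probability at least $\rho(|I|/(2J)-2\Delta^2)\ge\rho|I|/(4J)$. By Chernoff's bound, the groups can be formed except with probability at most $Je^{-cn/J}$. The loss is at most two, so the two exceptional events contribute at most $C^J\Delta$.

Outside these events, condition on the first half of the sample and on all IV values. The nodes in each group are at least $|I|/(2J)$ apart. The mean of (8) is
$$\int\frac1b\,\kappa\Big(\frac{t-t_0}b\Big)\sum_jw_j\,\Gamma(t,g(\varepsilon_j))\,dt.$$
Its distance from $\tau(t_0)$ has three parts.

1. Since $\Gamma$ is $C$-Lipschitz in $s$, replacing $g$ by $\hat g$ costs at most $C^JJ^{J/2}\Delta^2$.
2. Since $|t-h(Z)|\le3R$, Lemma 2 then replaces the sum by $\tau(t)$ at cost $C^JJ^{-J/2}$.
3. The kernel bias is at most $Cb^\beta$.

By (10), each part is at most $C^J\Delta$.

The observations are conditionally independent, and the conditional density of $T$ is at most $R$. So the variance of the average over groups is at most $C^JJ^J/(Mb)\le C^J\Delta^2$. Clipping cannot increase the error. This proves the upper bound.

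**Lower bound.** Fix any admissible $g(\varepsilon)$, and use the treatment process of Lemma 3 with all $s_j=0$. Let $\zeta$ be smooth and supported in $[-1,1]$, with $0\le\zeta\le1$ and $\zeta(0)=1$. Let $Y=\pm1$ have conditional mean zero under $P_0$. Under $P_1$, let its conditional mean be
$$a\,\zeta\Big(\frac{t-t_0}b\Big)\,m_*(t,z),\qquad a=C_1^{-J}\Delta.$$
For large $C_1$, this lies in $[-1,1]$ by (10). The effect under $P_1$ is $a\,\zeta((t-t_0)/b)$, whose Hölder norm is at most $Cab^{-\beta}\le R$. So both models belong to $\mathcal P$.

The density $q(t\mid s)$ is bounded below for $|t|\le2R$ and $|s|\le R$. The chi-square divergence for one observation is therefore
$$\mathbb E\int\frac{a^2\,\zeta((t-t_0)/b)^2\,\Gamma_*(t,g(\varepsilon))^2}{q(t\mid g(\varepsilon))}\,dt\le C^Jb\,a^2J^{-J}\le b\Delta^4=\frac1n,$$
after increasing $C_1$ if needed. For $n$ observations it is at most $e-1$, so the total variation distance is at most $\sqrt{e-1}/2<2/3$. Every estimator thus satisfies
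$$\mathbb E_0|\tilde\tau|+\mathbb E_1|\tilde\tau-a|\ge a/3.$$
The two effects at $t_0$ are $0$ and $a=C_1^{-J}\Delta$, which proves the lower bound. ∎
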